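# Detection Limits for White Noise Tests under Weak Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds how much power a white noise test can have under the assumptions of Hill and Motegi (2020). The null contains every uncorrelated series that obeys fixed bounds on $r>4$ moments and on near epoch dependence, over a base with mixing coefficients $O(m^{-a})$, $a>r/(r-4)$. Put $\tau=a(r-2)/\{r(1+a)\}$, which exceeds $1/2$ but can be arbitrarily close to it. Against Gaussian alternatives, spectral peaks and spectral dips obey different laws. A triangular pattern of positive correlations over $L\le n^{1/(1+a)}$ lags has detection threshold $(nL)^{-1/2}$. With the signs reversed, the threshold is $\max\{(nL)^{-1/2},n^{-\tau}\}$. We obtain the detection boundary in every direction for Gaussian moving averages of order at most $n^{2/(3+3a)}$ with bounded spectrum. For Gaussian alternatives of Sobolev smoothness $\beta\ge a(1-2/r)-1/2$, the minimax separation rate is $\max\{n^{-2\beta/(4\beta+1)},n^{-2\tau\beta/(2\beta+1)}\}$, which approaches the estimation rate as $\tau\downarrow1/2$. Finally, we construct one fixed white noise for which the bootstrapped portmanteau test, with polynomially many blocks and between $n^{\nu}$ and $\sqrt n$ lags, rejects with probability tending to one along a subsequence.

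## 1 Introduction

We determine how weak a serial correlation can be and still be detected, when the null hypothesis says only that a weakly dependent series is uncorrelated. The lower bounds apply to all tests, and the upper bounds match them without logarithmic factors.

Let $\epsilon_1,\dots,\epsilon_n$ be observations of a stationary zero mean process with autocovariances $\gamma(h)$ and autocorrelations $\rho(h)$. The hypothesis is
$$H_0:\ \gamma(h)=0\ \text{ for all }h\ge1 .$$
Hill and Motegi (2020), henceforth HM, test it by bootstrapping $\sqrt n\max_{h\le L_n}|\hat\rho_n(h)|$. Their conditions are unusually mild: $r>4$ moments, and near epoch dependence [NED] of size $1/2$ on a base whose mixing coefficients are $O(m^{-a})$ with $a>r/(r-4)$. We work with observed data, which is the simplest case of their framework.

A maximum does not add up evidence across lags. The portmanteau tests of Hong (1996), Shao (2011b) and Xiao and Wu (2014) do. Guay, Guerre and Lazarová (2013) show that a test of this kind detects correlations of order $o(n^{-1/2})$, whatever their signs, if there are enough of them. They also show that a maximum test misses some of these alternatives. They assume more than twelve moments and rapidly decaying physical dependence. The obvious improvement of HM would be a test with the same power under HM's conditions.

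We show that no such test exists, and find how much can be gained instead. The answer depends on
$$\tau\equiv\frac{a(r-2)}{r(1+a)} .$$
HM's restriction $a>r/(r-4)$ is equivalent to $\tau>1/2$. Our results are as follows.

First, consider Gaussian alternatives with $\rho(h)=\pm\theta(1-h/L)_+$ and $2\le L\le n^{1/(1+a)}$, and require size control uniformly over the null class. The detection threshold for $\theta$ is $(nL)^{-1/2}$ for the plus sign, and $\max\{(nL)^{-1/2},n^{-\tau}\}$ for the minus sign. Thus, near the edge of HM's assumptions, pooling these negative correlations gains almost nothing over looking at one of them. This is a case of Theorem 2.3, which gives the boundary in every direction for Gaussian moving averages of order at most $n^{2/(3+3a)}$ with bounded spectrum.

Second, Theorem 3.1 gives the minimax $l_2$ separation rate for Gaussian alternatives of smoothness $\beta\ge a(1-2/r)-1/2$. It is the classical rate $n^{-2\beta/(4\beta+1)}$ if $\tau\ge(2\beta+1)/(4\beta+1)$, and it is polynomially slower otherwise.

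Third, the obstruction persists when size is required only for each fixed null process, as in HM, provided that power is sought around every finitely dependent white noise (Theorem 4.1). As a result, the portmanteau version of HM's bootstrap test is invalid for $n^\nu\le L_n\le\sqrt n$ and block size at most $n^{1-\nu}$, for any $\nu\in(0,1/2)$. This includes their choices $L_n\asymp\sqrt n/\ln n$ and block size $\sqrt n$.

The rate $n^{-2\beta/(4\beta+1)}$ goes back to Ingster; see Ingster and Suslina (2003). For spectral densities under a Gaussian null, see Ermakov (1994) and Butucea and Zgheib (2016). Guay et al. (2013) prove an adaptive optimality result under their stronger conditions. We know of no earlier detection boundary for this problem that depends on the moment and mixing exponents, or on the sign of the correlations.

Several ideas used here have precedents. Changing an expectation through an event too rare to be observed is the device of Bahadur and Savage (1956); see also Devroye, Lerasle, Lugosi and Oliveira (2016). Doukhan, Massart and Rio (1994) use long rare excursions to show that moment and mixing conditions for the central limit theorem are sharp. Testing becomes as hard as estimation in a sequence model with arbitrarily dependent noise (Marteau and Sapatinas, 2017). It also does so in covariance testing with a fixed fraction of contaminated independent data (Diakonikolas and Kane, 2021), where the contaminating component restores the identity covariance.

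In our problem there is no contamination, and the compensating component must itself be stationary and weakly dependent. We must also prove that the null class can hide nothing more than such a component. For this we check the largest eigenvalue of a sample covariance matrix, an idea from robust estimation (Diakonikolas et al., 2016; Lai, Rao and Vempala, 2016).

Section 2 gives the assumptions and the detection boundary. Section 3 treats the minimax rate, Section 4 treats pointwise size, and Section 5 concludes. All proofs are in Appendix A.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the $L_p$-norm of a random variable. For functions on $[-\pi,\pi]$, the integral $\int u$, the norms $|u|_p$ and the inner product $\langle u,w\rangle$ refer to $d\omega/2\pi$, and $u^\circ\equiv u-\int u$. The spectral density is $f(\omega)=\sum_h\gamma(h)e^{\mathrm ih\omega}$. The Fejér kernel is $\mathcal K_L(\omega)\equiv\sum_{|h|<L}(1-|h|/L)e^{\mathrm ih\omega}$, so $0\le\mathcal K_L\le L$, $\int\mathcal K_L=1$ and $|\mathcal K_L|_2^2\le L$. A test is a measurable map $\phi_n:\mathbb R^n\to[0,1]$.

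## 2 Detection Boundary

We first construct what the null class can hide. We then show that it can hide nothing more.

### 2.1 Assumptions and a Hidden Component

Fix constants
$$r>4,\qquad a>\frac r{r-4},\qquad s\equiv a\Big(1-\frac2r\Big),\qquad \frac12<\lambda\le s-\frac12,\qquad K\ge2\|N(0,1)\|_r .$$
Then $a>1$, $s>1$ and $\tau=s/(1+a)>1/2$. For a process $\{\upsilon_t\}$ let $\mathfrak V_j^k\equiv\sigma(\upsilon_t:j\le t\le k)$, and let $\alpha_m$ denote its strong mixing coefficients.

**Assumption 1 (data generating process).**

*a. $\{\epsilon_t\}$ is stationary and ergodic, $E\epsilon_t=0$ and $\|\epsilon_t\|_r\le K$.*

*b. For some stationary $\{\upsilon_t\}$, all $t$ and all $m\ge1$: $\alpha_m\le Km^{-a}$ and $\|\epsilon_t-E[\epsilon_t|\mathfrak V_{t-m}^{t+m}]\|_4\le Km^{-\lambda}$.*

Let $\mathcal M$ be the set of laws that satisfy Assumption 1, and $\mathcal M_0$ the subset that satisfies $H_0$.

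**Remark 1.** This is HM's Assumption 1.b with its constants named. A process satisfies their assumption if and only if it lies in $\mathcal M$ for some admissible $(r,a,\lambda,K)$.

Let $\mathcal F$ be the set of even $f$ with $0\le f\le2$ and $\int f=1$. Let $Q_f$ be the zero mean Gaussian law with spectral density $f$. For $\mathcal A_n\subset\mathcal F$, the risk of a test is
$$\sup_{P\in\mathcal M_0}E_P\phi_n+\sup_{f\in\mathcal A_n}E_{Q_f}(1-\phi_n).$$
We call $\{\mathcal A_n\}$ *detectable* if some tests have risk $o(1)$, and *undetectable* if all tests have risk at least $1-o(1)$. The same words apply to a single sequence $\{f_n\}$.

The relevant time scale is
$$\ell=\ell_n\equiv\lceil n^{1/(1+a)}\rceil,\qquad\text{so that }\ \ell^s\asymp n^\tau .$$
Let $\mathcal G_n$ be the cone of nonnegative even trigonometric polynomials of degree less than $\ell$.

**Lemma 2.1.** *Let $g\in\mathcal G_n$ satisfy $|g|_1\le\delta\ell^{-s}$ with $0<\delta<1$. There is a zero mean process $\{S_t\}$ with spectral density $g$ and moments of all orders, which is a fixed function of the last $2\ell$ terms of an iid sequence, such that*
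$$\|S_t\|_r\le C\delta^{1/r},\qquad\alpha_m^{(S)}\le C\delta m^{-a},\qquad P(S_t\ne0\text{ for some }1\le t\le n)\le4\delta .$$
*The constant $C$ depends only on $r$ and $a$.*

**Remark 2.** The process consists of rare bursts of length about $\ell$. If it is added to an independent series with spectral density $1-g$, the sum is exactly white. A sample of size $n$ is unlikely to contain a burst, so it displays the dip $-g$. A peak cannot be cancelled in this way, because a spectral density is nonnegative.

### 2.2 A Screened Periodogram

Let $N\equiv\lfloor n/\ell\rfloor$ and $X_i\equiv(\epsilon_{(i-1)\ell+1},\dots,\epsilon_{i\ell})$ for $i\le N$. For $x\in\mathbb R^\ell$ put
$$J_x(\omega)\equiv\ell^{-1/2}\sum_{t=1}^\ell x_te^{\mathrm it\omega},\qquad I_x\equiv|J_x|^2\in\mathcal G_n .$$
Write $I_i\equiv I_{X_i}$, $\bar I\equiv N^{-1}\sum_iI_i$ and
$$\bar f\equiv EI_i=\sum_{|h|<\ell}(1-|h|/\ell)\gamma(h)e^{\mathrm ih\omega}.$$
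Let $\mathcal H$ be the real span of $\{\cos h\omega:1\le h<\ell\}$. Let $\Pi_L$ be the orthogonal projection on the span of $\{\cos h\omega:1\le h\le L\}$.

Our tests reject only if the sample passes a screen. This is the event $\mathcal S_n$ that
$$\max_{i\le N}|I_i|_\infty\le(\ln n)^2\qquad\text{and}\qquad\sup_{w\in\mathcal H,\,|w|_2=1}\ \frac\ell N\sum_{i=1}^N\langle w,I_i-\bar I\rangle^2\le200 .\tag{1}$$
Gaussian data pass with probability tending to one, uniformly over $\mathcal F$ (Lemma A.2). The next result describes every process in $\mathcal M$ that passes with non-negligible probability. Let $B_1$ and $B_2$ be the first and the last $\lfloor N/4\rfloor$ elements of $\{1,\dots,N\}$.

**Lemma 2.2.** *For each $\delta\in(0,1)$ there are $D$ and $n_0$, depending only on $(\delta,r,a,\lambda,K)$, with the following property. Let $n\ge n_0$, $P\in\mathcal M$ and $P(\mathcal S_n)\ge\delta$. Then there are a non-random $g\in\mathcal G_n$ with $|g|_1\le Dn^{-\tau}$, and zero mean random elements $\xi_i\in\mathcal H$, such that*
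$$I_i^\circ=(\bar f-g)^\circ+\xi_i\quad\text{on }\mathcal S_n,\qquad i=1,\dots,N.\tag{2}$$
*Moreover, with $Z_B\equiv N^{-1}\sum_{i\in B}\xi_i$:*

*a. $E\langle w,Z_B\rangle^2\le D|w|_2^2/n$ for every $w\in\mathcal H$ and every interval $B\subset\{1,\dots,N\}$.*

*b. $P\big(|\langle\Pi_LZ_{B_1},\Pi_LZ_{B_2}\rangle|>x\sqrt L/n\big)\le D/x+D\sqrt{L/n}$ for all $1\le L<\ell$ and $x>0$.*

**Remark 3.** The bias in (2) is minus a nonnegative function of mass $O(n^{-\tau})$. This is exactly the kind of distortion that Lemma 2.1 produces.

### 2.3 Peaks and Dips

Define the separation measure
$$\Delta_n(f)\equiv\inf_{g\in\mathcal G_n}\Big\{\sqrt n\,|(f+g)^\circ|_2+n^\tau|g|_1\Big\}.\tag{3}$$
The choice $g=0$ gives the usual quantity $\sqrt n|f-1|_2$. The infimum also allows dips to be filled, at a price of $n^\tau$ per unit of spectral mass.

**Theorem 2.3.** *Let $f_n\in\mathcal F$.*

*a. If $\Delta_n(f_n)\to0$ then $\{f_n\}$ is undetectable. Indeed, there are finitely dependent $P_n\in\mathcal M_0$ such that the total variation distance between the laws of the sample under $P_n$ and $Q_{f_n}$ tends to zero.*

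*b. If $\Delta_n(\bar f_n)\to\infty$ then $\{f_n\}$ is detectable.*

*c. If $f_n$ is a trigonometric polynomial of degree at most $\ell^{2/3}$, then $\Delta_n(\bar f_n)=(1+o(1))\Delta_n(f_n)$. For such alternatives, (a) and (b) therefore match.*

The first corollary says that, up to the factor $n^{\tau-1/2}$, only the part of the spectrum above its mean counts.

**Corollary 2.4.** *Let $f_n\in\mathcal F$ have degree at most $\ell^{2/3}$. Then $\{f_n\}$ is detectable if $n^{1/2}|(f_n-1)_+|_2\to\infty$, and undetectable if $n^{\tau}|(f_n-1)_+|_2\to0$.*

For triangular correlations the bounds match at all orders up to $\ell$.

**Corollary 2.5.** *Let $2\le L_n\le\ell$ and $0<\theta_n\le1/L_n$. Let $f_n^\pm\equiv1\pm\theta_n(\mathcal K_{L_n}-1)$, so that $\rho(h)=\pm\theta_n(1-h/L_n)_+$ for $h\ge1$. Put*
$$\theta_n^+\equiv(nL_n)^{-1/2},\qquad\theta_n^-\equiv\max\{(nL_n)^{-1/2},\,n^{-\tau}\}.$$
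*Then $\{f_n^\pm\}$ is detectable if $\theta_n/\theta_n^\pm\to\infty$, and undetectable if $\theta_n/\theta_n^\pm\to0$.*

**Remark 4.** The two alternatives have the same $|\rho(h)|$ at every lag. Their thresholds differ in order when $L_n/n^{2\tau-1}\to\infty$. Such $L_n\le\ell$ exist if and only if $a<2r/(r-4)$, which is twice HM's lower limit for $a$.

**Remark 5.** A single sample correlation already detects $f_n^-$ when $\sqrt n\theta_n\to\infty$. No test improves on this by more than the factor $n^{\tau-1/2}$, however many lags it pools. The exponent $\tau-1/2$ tends to zero as $a\downarrow r/(r-4)$.

**Remark 6.** The tests in (b) have size tending to zero on $\mathcal M_0$. One may therefore reject when either such a test or the max-correlation test rejects, without changing the asymptotic size of the latter on $\mathcal M_0$. This is power enhancement in the sense of Fan, Liao and Yao (2015).

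## 3 Minimax Separation Rate

We now let the direction of the alternative be unknown. Define
$$\mathcal A(\beta,\varrho)\equiv\Big\{f\in\mathcal F:\ Q_f\in\mathcal M,\ \ \sum_{h\ge1}h^{2\beta}\rho(h)^2\le1,\ \ \sum_{h\ge1}\rho(h)^2\ge\varrho^2\Big\}$$
and
$$\varrho_n\equiv\max\big\{n^{-2\beta/(4\beta+1)},\ n^{-2\tau\beta/(2\beta+1)}\big\}.$$
Let $\bar I^{(j)}$ be the average of $I_i$ over $i\in B_j$. Our statistic is a split-sample portmanteau,
$$U_n\equiv\langle\Pi_L\bar I^{(1)},\Pi_L\bar I^{(2)}\rangle,\qquad L\equiv\lfloor\varrho_n^{-1/\beta}/2\rfloor .$$

**Theorem 3.1.** *Let $\beta\ge s-1/2$ and $M_n>0$.*

*a. If $M_n\to0$ then $\mathcal A(\beta,M_n\varrho_n)$ is undetectable.*

*b. If $M_n\to\infty$ then $\mathcal A(\beta,M_n\varrho_n)$ is detected by the test that rejects when $\mathcal S_n$ occurs and $U_n>M_n\varrho_n^2$.*

**Remark 7.** The classical testing rate survives if and only if $\tau\ge(2\beta+1)/(4\beta+1)$. For any $\beta>1/2$ we can take $r$ large and let $a\downarrow r/(r-4)$. The exponent of $\varrho_n$ then tends to that of $n^{-\beta/(2\beta+1)}$, the usual rate for estimating the spectral density. As an example, $r=12$, $a=1.6$ and $\beta=1$ give $\varrho_n=n^{-40/117}\approx n^{-0.342}$, compared with $n^{-0.4}$ under an iid Gaussian null.

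**Remark 8.** If $\epsilon_t$ is itself mixing at the rate $m^{-a}$, the standard covariance inequality gives $\gamma(h)=O(h^{-s})$. Thus $s-1/2$ is the limit of the smoothness that mixing alone supplies. We do not treat smaller $\beta$.

## 4 Pointwise Size and the Bootstrapped Portmanteau Test

The null processes in Theorem 2.3.a change with $n$, whereas HM consider one fixed process. The hidden components for infinitely many sample sizes can, however, be placed in a single process.

Let $\mathcal E$ be the set of stationary, finitely dependent white noises with zero mean, unit variance and moments of all orders. Let $g_n\in\mathcal G_n$ satisfy $n^\tau|g_n|_1\to0$. For large $n$ let $\psi_n$ be the moving average filter with squared gain $1-g_n$ given by Lemma A.1. For $e\in\mathcal E$, the filtered series $\psi_n*e$ has spectral density $1-g_n$.

**Theorem 4.1.** *Suppose tests $\phi_n$ satisfy $\limsup_nE\phi_n(\psi_n*e)\ge p_0$ for every $e\in\mathcal E$. Then there is one law $P\in\mathcal M_0$ with $\limsup_nE_P\phi_n\ge p_0$.*

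HM's class of statistics includes the portmanteau $\hat{\mathcal T}_n\equiv n\sum_{h\le L_n}\hat\rho_n(h)^2$, where $\hat\rho_n(h)=\hat\gamma_n(h)/\hat\gamma_n(0)$ and $\hat\gamma_n(h)=n^{-1}\sum_{t=h+1}^n\epsilon_t\epsilon_{t-h}$. They calibrate it by the dependent wild bootstrap of Shao (2011a). The bootstrap statistic $\hat{\mathcal T}_n^{(dw)}$ replaces $\hat\rho_n(h)$ by
$$\frac1{n\hat\gamma_n(0)}\sum_{t=h+1}^n\varphi_t\{\epsilon_t\epsilon_{t-h}-\hat\gamma_n(h)\}.$$
The multipliers $\varphi_t$ are independent of the data and constant on blocks of length $b_n$. Across blocks they are iid, with mean zero, unit variance and a finite fourth moment. The p-value $\hat p_n$ is the fraction of bootstrap draws with $\hat{\mathcal T}_n^{(dw)}\ge\hat{\mathcal T}_n$.

**Corollary 4.2.** *Let $0<\nu<1/2$, and suppose $n^\nu\le L_n\le\sqrt n$ and $1\le b_n\le n^{1-\nu}$ for large $n$. There is one white noise process, satisfying Assumption 1 for some $(r,a,\lambda,K)$, under which $\hat p_n\to0$ in probability along a subsequence.*

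**Remark 9.** HM's Theorem 2.5 asserts validity for some $L_n\to\infty$, and gives $O(\sqrt n/\ln n)$ as the growth bound. The corollary does not contradict that existence statement. It shows that, for the portmanteau statistic and these block sizes, no polynomial lag sequence within that bound works for all their processes.

## 5 Conclusion

Under HM's conditions, rare bursts can fill a spectral dip of mass $o(n^{-\tau})$ without appearing in the sample. Lemma 2.2 shows that, for screened block periodograms, this is the only kind of bias the null class can produce. These two facts determine the detection boundary and the minimax rate in the ranges stated above.

Our upper bounds concern Gaussian alternatives, and the tests use the mixing exponent together with either the direction or the smoothness of the alternative. Adaptation to these quantities remains open. So does the exact boundary for general spectra of degree above $\ell^{2/3}$.

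## A Appendix: Proofs

Statements are for large $n$, and $C$ denotes a constant that does not depend on $n$. Except in the proofs for Section 4, $C$ is also uniform over $\mathcal M$ and $\mathcal F$. We use the following known results.

**(F1)** (McLeish, 1975, Theorem 1.6.) Let $\{\mathfrak G_i\}$ be a filtration and $b>1/2$. Suppose $\|E[y_i|\mathfrak G_{i-k}]\|_2$ and $\|y_i-E[y_i|\mathfrak G_{i+k}]\|_2$ are at most $c(1+k)^{-b}$ for all $i$ and $k\ge0$. Then $E(\sum_{i=1}^Ny_i)^2\le C_bNc^2$.

**(F2)** (Dehling and Philipp, 1982, Lemma 2.2.) Let $y_1,y_2$ be bounded random elements of a separable Hilbert space, measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$. Then $|E\langle y_1,y_2\rangle-\langle Ey_1,Ey_2\rangle|\le C\alpha\|y_1\|_\infty\|y_2\|_\infty$, with $C$ absolute.

**(F3)** (Bradley, 2005, Theorem 5.1.) The joint mixing coefficient of countably many independent processes is at most the sum of their mixing coefficients.

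**(F4)** (Fejér–Riesz and Kolmogorov–Szegő.) A nonnegative even trigonometric polynomial $g$ of degree at most $L$ equals $|\sum_{j=0}^Ld_je^{\mathrm ij\omega}|^2$ for some real $d_j$. If $g>0$ one can take $d_0=\exp(\frac12\int\ln g)$.

By (F4), the Cauchy–Schwarz inequality and the bound $|g|_1$ on each Fourier coefficient,
$$|g|_\infty\le\ell|g|_1,\qquad|g|_2\le\sqrt\ell\,|g|_1,\qquad|\Pi_Lg|_2\le\sqrt{2L}\,|g|_1\qquad(g\in\mathcal G_n).\tag{A.1}$$
Since $s>1$ and $\lambda\le s-1/2$, it follows that for $g_n\in\mathcal G_n$,
$$n^\tau|g_n|_1\to0\quad\Longrightarrow\quad|g_n|_\infty\to0\ \text{ and }\ |g_n|_2=o(\ell^{-\lambda}).\tag{A.2}$$
Throughout, $\eta_t$ are iid $N(0,1)$.

**Lemma A.1.** *Let $u$ be a real even trigonometric polynomial of degree at most $L$ with $|u|_\infty\le1/2$. There are real $\psi_0,\dots,\psi_L$ with $|\sum_j\psi_je^{\mathrm ij\omega}|^2=1+u$ and*
$$(\psi_0-1)^2+\sum_{j\ge1}\psi_j^2\le|u|_2^2.$$
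*If also $|u|_2\le L^{-\lambda}$, then $\psi*\eta$ satisfies the NED bound of Assumption 1.b on the base $\eta$.*

**Proof.** Use (F4) and $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. Then $2\psi_0\ge2+\int\ln(1+u)\ge2+\int u-|u|_2^2$. The left side of the claimed inequality equals $2+\int u-2\psi_0$, which proves it. The NED coefficient at $m$ is $3^{1/4}(\sum_{j>m}\psi_j^2)^{1/2}$. This is zero for $m\ge L$, and at most $3^{1/4}L^{-\lambda}\le Km^{-\lambda}$ otherwise. QED.

**Lemma A.2.** *Uniformly over $f\in\mathcal F$, $Q_f(\mathcal S_n)\to1$. Also $\operatorname{Var}_{Q_f}\langle w,\bar I\rangle\le8|w|_2^2/(N\ell)$ for $w\in\mathcal H$.*

**Proof.** The covariance matrix of the sample has operator norm at most $2$. A quadratic form with symmetric matrix $W$ therefore has variance at most $8\|W\|_F^2$. We have $\langle w,I_x\rangle=x'Wx/\ell$, where $W$ is the Toeplitz matrix of $w$ and $\|W\|_F^2\le\ell|w|_2^2$. Hence $\operatorname{Var}\langle w,I_i\rangle\le8|w|_2^2/\ell$. The same bound for a block diagonal matrix gives the claim for $\bar I$.

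Let $\Omega_n\subset\mathbb R^n$ be the set on which the first inequality in (1) holds. The real and imaginary parts of $J_{X_i}(\omega)$ are Gaussian with variance at most $2$, and $|J_{X_i}'|_\infty\le\ell^{3/2}\max_{t\le n}|\epsilon_t|$. A union bound over $t$, over $i$ and over a grid of $n^2$ frequencies gives $Q_f(\Omega_n)\to1$.

For $w\in\mathcal H$ put $H_w\equiv\{(\ell/N)\sum_i\langle w,I_i-\bar f\rangle^2\}^{1/2}$, and let $|w|_2=1$. Then $EH_w^2\le8$, so $Q_f(H_w>6)<1/4$. Further,
$$\sqrt\ell\,|I_x-I_y|_2\le(|J_x|_\infty+|J_y|_\infty)\,\|x-y\|.\tag{A.3}$$
Hence $H_w$ is Lipschitz on $\Omega_n$ with constant $2\ln n/\sqrt N$. Extend it from $\Omega_n$ to $\mathbb R^n$ with the same constant. The extension has median at most $6$, so Gaussian concentration yields
$$Q_f(\Omega_n\cap\{H_w>7\})\le\exp\{-N/(16\ln^2n)\}.$$
The unit sphere of $\mathcal H$ has a $1/2$-net with at most $5^\ell$ points, and $N/\ell\asymp\ell^{a-1}$ grows polynomially. So $H_w\le7$ on the net with probability tending to one. Since $H_w$ is a seminorm in $w$, it is then at most $14$ on the sphere. Replacing $\bar f$ by $\bar I$ can only reduce the sum of squares, and $14^2<200$. QED.

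**Proof of Lemma 2.1.** Put $p\equiv\delta\ell^{-a}$. Let $A_t$ be iid Bernoulli marks with $P(\max_{0\le j<\ell}A_{t-j}=1)=p$. Let $\eta_t'$ be iid $N(0,1)$ and independent of the marks. With $d_j$ from (F4), define
$$\zeta_t\equiv p^{-1/2}\eta_t'\max_{0\le j<\ell}A_{t-j},\qquad S_t\equiv\sum_{j=0}^{\ell-1}d_j\zeta_{t-j}.$$
The $\zeta_t$ are uncorrelated with unit variance, so $S_t$ has spectral density $g$.

Given the marks, $S_t$ is Gaussian with variance at most $|g|_1/p\le\ell^{2a/r}$. It vanishes unless there is a mark in $(t-2\ell,t]$, an event of probability at most $2p$. Hence all moments are finite and $E|S_t|^r\le Cp\ell^a=C\delta$.

If there is no mark in $(-2\ell,n]$, then $S_1=\dots=S_n=0$. The probability of such a mark is at most $(n/\ell+3)p\le4\delta$, because $n\le\ell^{1+a}$.

For the mixing bound, define $S_t'$ by deleting all marks at times $t\le0$. Then $\{S_t'\}_{t\ge1}$ is independent of $\{S_t\}_{t\le0}$, and it equals $\{S_t\}_{t\ge1}$ with probability at least $1-2p$. Thus $\alpha_m^{(S)}\le2p$ for all $m\ge1$. Also $\alpha_m^{(S)}=0$ for $m\ge2\ell$. Together these give $\alpha_m^{(S)}\le2^{1+a}\delta m^{-a}$. QED.

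**Proof of Lemma 2.2.** The constant $D$ may change from line to line. Note that $N\le\ell^a$, $N\asymp\ell^a$ and $N\ell\asymp n$.

**Step 1 (a variance inequality).** For $x,y\in\mathbb R^\ell$ define
$$v(x)\equiv N^{-1/4}|J_x|_\infty,\qquad\bar v\equiv\min\{v,1\},\qquad z(x)\equiv\sqrt{\ell/N}\,I_x,\qquad q\equiv N^{-1/4}\|x-y\|.$$
Then $|v(x)-v(y)|\le q$. With (A.3) this gives
$$d(x,y)\equiv|v(x)^2-v(y)^2|+|z(x)-z(y)|_2\le2\{v(x)+v(y)\}\,q.$$
Call a real or $\mathcal H$-valued function $F$ *regular* if it is bounded by $4$, is $12$-Lipschitz for $d$, and is constant on $\{v\ge1\}$. If $F(x)\ne F(y)$, then $\min\{v(x),v(y)\}\le\bar v(x)$, so $v(x)+v(y)\le2\bar v(x)+q$. Every regular $F$ therefore satisfies
$$|F(x)-F(y)|\le24\{2\bar v(x)+q\}\,q.\tag{A.4}$$

Let $\mathfrak G_i^j$ be generated by the $\upsilon_t$ in blocks $i,\dots,j$. For $k\ge1$ take $x=X_i$, and let $y$ have coordinates $E[\epsilon_t|\mathfrak V_{t-k\ell}^{t+k\ell}]$. Then $y$ is $\mathfrak G_{i-k}^{i+k}$-measurable and $\|q\|_4\le KN^{-1/4}\ell^{1/2-\lambda}k^{-\lambda}$. Put
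$$m_1\equiv NE\bar v(X_1)^4,\qquad\kappa\equiv1+m_1^{1/2}\ell^{1-2\lambda}.$$
By (A.4) and the Cauchy–Schwarz inequality,
$$\big\|F(X_i)-E[F(X_i)|\mathfrak G_{i-k}^{i+k}]\big\|_2\le C(\kappa/N)^{1/2}k^{-\lambda}.\tag{A.5}$$

Now let $F$ be real, and write $F_k\equiv E[F(X_i)|\mathfrak G_{i-k}^{i+k}]$ and $F_k'\equiv E[F_k|\mathfrak G_{-\infty}^{i-2k-1}]$. By (F2),
$$\operatorname{Var}F_k'=\operatorname{Cov}(F_k,F_k')\le C(k\ell)^{-a}\le Ck^{-a}/N.$$
So (F1) applies to $F(X_i)-EF(X_i)$, with $b=\min\{\lambda,a/2\}>1/2$ and $c^2=C\{\operatorname{Var}F(X_1)+\kappa/N\}$. For every interval $B\subset\{1,\dots,N\}$,
$$\operatorname{Var}\sum_{i\in B}F(X_i)\le C\{N\operatorname{Var}F(X_1)+\kappa\}.\tag{A.6}$$

Suppose further that $F\ge0$, and that $\sum_{i\le N}F(X_i)\le c_0+V$ on $\mathcal S_n$, for a constant $c_0$ and a random $V\ge0$. Put $m\equiv NEF(X_1)$. On $\mathcal S_n$ we have $m-c_0\le|\sum_iF(X_i)-m|+V$. Take expectations over $\mathcal S_n$, and use (A.6) with $\operatorname{Var}F\le4EF$:
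$$\delta(m-c_0)\le C\sqrt{m+\kappa}+EV.\tag{A.7}$$

**Step 2 (the bias).** The function $\bar v^4$ is regular, and $\sum_i\bar v(X_i)^4\le\ln^4n$ on $\mathcal S_n$. Since $\kappa\le2+m_1$, (A.7) gives $m_1\le2\ln^4n+D$. Because $\lambda>1/2$, this yields $\kappa\le D$.

Let $R\equiv v^2+|z|_2$ and $\chi\equiv\min\{1,(2R-1)_+\}$. The function $\chi$ is regular. On $\mathcal S_n$ we have $R(X_i)\le2\sqrt{\ell/N}\ln^2n\le1/2$, so $\chi(X_i)=0$ for all $i$. Hence (A.7) gives $NE\chi(X_1)\le D$.

Define $g\equiv E[\chi(X_1)I_1]\in\mathcal G_n$. By Hölder's inequality,
$$|g|_1=E\big[\chi(X_1)\|X_1\|^2/\ell\big]\le K^2\{E\chi(X_1)\}^{1-2/r}\le DN^{-(1-2/r)}\le Dn^{-\tau}.$$
Put $\Phi\equiv(1-\chi)z^\circ$, $\Psi_i\equiv\Phi(X_i)-E\Phi(X_i)$ and $\xi_i\equiv\sqrt{N/\ell}\,\Psi_i$. Then $\xi_i=\{1-\chi(X_i)\}I_i^\circ-(\bar f-g)^\circ$, which proves (2). Note that $Z_B=(N\ell)^{-1/2}\sum_{i\in B}\Psi_i$.

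**Step 3 (Claim a).** The function $\Phi$ vanishes on $\{R\ge1\}$, is bounded by $1$, and is $3$-Lipschitz for $d$. Fix a unit $w\in\mathcal H$. Then $\langle w,\Phi\rangle$ and $F\equiv\langle w,\Phi-E\Phi(X_1)\rangle^2$ are both regular. On $\mathcal S_n$,
$$\sum_iF(X_i)=\frac\ell N\sum_i\langle w,I_i-\bar I\rangle^2+V\le200+V,\qquad V\equiv\frac1N\Big\langle w,\sum_i\Psi_i\Big\rangle^2.$$
Here $m=NEF(X_1)=N\operatorname{Var}\langle w,\Phi(X_1)\rangle$, so (A.6) gives $EV\le C(m+\kappa)/N$. Once $C/N\le\delta/2$, (A.7) implies $m\le D$. Another use of (A.6) yields
$$E\Big\langle w,\sum_{i\in B}\Psi_i\Big\rangle^2\le D,\tag{A.8}$$
which is Claim (a).

**Step 4 (Claim b).** Let $T_j\equiv\Pi_L\sum_{i\in B_j}\Psi_i$, $N'\equiv\lfloor N/4\rfloor$ and $k\equiv\lfloor N/8\rfloor$. Put
$$\tilde T_1\equiv E[T_1|\mathfrak G_{-\infty}^{N'+k}],\qquad\tilde T_2\equiv E[T_2|\mathfrak G_{N-N'-k}^\infty].$$
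By (A.5) applied to $\Phi$, $E|T_j-\tilde T_j|_2^2\le DN^{1-2\lambda}\le D$. By (A.8) and Jensen's inequality, the second moment operators of $T_j$ and $\tilde T_j$ have norm at most $D$. They act on a space of dimension $L$. Hence
$$E|\langle T_1,T_2\rangle-\langle\tilde T_1,\tilde T_2\rangle|\le D\sqrt L.$$

Let $Y_j$ equal $\tilde T_j$ if $|\tilde T_j|_2^2\le\sqrt{nL}$, and zero otherwise. Then $P(Y_j\ne\tilde T_j)\le D\sqrt{L/n}$. The two conditioning $\sigma$-fields are at least $n/5$ time points apart. Apply (F2) to $Y_1\otimes Y_1$ and $Y_2\otimes Y_2$ with the Hilbert–Schmidt inner product:
$$E\langle Y_1,Y_2\rangle^2\le\operatorname{tr}\big(E[Y_1\otimes Y_1]\,E[Y_2\otimes Y_2]\big)+Cn^{-a}\cdot nL\le DL.$$
Markov's inequality now gives Claim (b). QED.

**Proof of Theorem 2.3.**

**Claim (a).** Choose $g=g_n\in\mathcal G_n$ so that both terms in (3) tend to zero. Since $\tau>1/2$,
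$$|f_n-(1-g)|_2\le|(f_n+g)^\circ|_2+|g|_1=o(n^{-1/2}).$$
By (A.2), Lemma A.1 provides a Gaussian moving average $G=\psi*\eta$ with spectral density $1-g$ that satisfies the NED bound. Let $S$ be an independent process from Lemma 2.1, with $\delta=\delta_n\to0$.

The process $\epsilon\equiv G+S$ is finitely dependent and has spectral density $1$. Also $\|\epsilon_t\|_r\le\|\eta_t\|_r+o(1)\le K$. On the base $\upsilon_t=(\eta_t,S_t)$ its NED coefficients are those of $G$, and (F3) gives the mixing bound. Its law $P_n$ therefore lies in $\mathcal M_0$. The samples from $\epsilon$ and $G$ coincide with probability at least $1-4\delta_n$.

It remains to compare $Q_{1-g}$ with $Q_{f_n}$. Let $\Gamma_0$ and $\Gamma_1$ be their $n\times n$ covariance matrices. The eigenvalues of $\Gamma_0$ are at least $1/2$, and $\|\Gamma_1-\Gamma_0\|_F\le\sqrt n|f_n-1+g|_2\to0$. So the eigenvalues $\mu_j$ of $\Gamma_0^{-1/2}(\Gamma_1-\Gamma_0)\Gamma_0^{-1/2}$ satisfy $\sum_j\mu_j^2\to0$. The Kullback–Leibler divergence $\frac12\sum_j\{\mu_j-\ln(1+\mu_j)\}$ tends to zero, and Pinsker's inequality completes the argument.

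**Claim (b).** Since $\mathcal G_n$ is a convex cone, $\Delta_n$ is sublinear on $\mathcal H$. By the Hahn–Banach theorem there is $w\in\mathcal H$ with $\langle w,u\rangle\le\Delta_n(u)$ for all $u\in\mathcal H$, and equality at $u=\bar f_n^\circ$. The choices $u=w$ and $u=-g^\circ$ give
$$|w|_2\le\sqrt n,\qquad-\langle w,g\rangle\le n^\tau|g|_1\quad\text{for all }g\in\mathcal G_n.$$
Reject when $\mathcal S_n$ occurs and $\langle w,\bar I\rangle>\Delta_n(\bar f_n)/2$.

Under $Q_{f_n}$ the statistic has mean $\Delta_n(\bar f_n)$ and, by Lemma A.2, bounded variance. The screen is passed with probability tending to one, so power tends to one.

Fix $\delta\in(0,1)$ and $P\in\mathcal M_0$. If $P(\mathcal S_n)<\delta$, the rejection probability is below $\delta$. Otherwise Lemma 2.2 applies with $\bar f^\circ=0$. With $B=\{1,\dots,N\}$, on $\mathcal S_n$,
$$\langle w,\bar I\rangle=-\langle w,g\rangle+\langle w,Z_B\rangle\le D+\langle w,Z_B\rangle,\qquad E\langle w,Z_B\rangle^2\le D.$$
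The size is therefore at most $\delta+o(1)$, and $\delta$ is arbitrary.

**Claim (c).** Let $f=f_n$ have degree $L\le\ell^{2/3}$. For every $g\in\mathcal G_n$ we have $f^\circ=\Pi_L(f+g)^\circ-\Pi_Lg$. By (A.1),
$$\sqrt n|f^\circ|_2\le(1+\sqrt{2L}\,n^{1/2-\tau})\Delta_n(f).$$
Consequently,
$$|\Delta_n(f)-\Delta_n(\bar f)|\le\sqrt n|f-\bar f|_2\le\frac L\ell\sqrt n|f^\circ|_2\le\big(\ell^{-1/3}+\sqrt2\,n^{1/2-\tau}\big)\Delta_n(f).$$
QED.

**Proof of Corollary 2.4.** For $g\in\mathcal G_n$ we have $f-1\le(f+g)^\circ+|g|_1$. Hence $\sqrt n|(f-1)_+|_2\le\Delta_n(f)$.

Conversely, take $g=(1-f)_+*\mathcal K_\ell\in\mathcal G_n$. Then $\bar f+g=1+(f-1)_+*\mathcal K_\ell$ and $|g|_1=|(f-1)_+|_1$. Hence $\Delta_n(\bar f)\le2n^\tau|(f-1)_+|_2$. Now apply Theorem 2.3. QED.

**Proof of Corollary 2.5.** Drop the subscript $n$. The choice $g=0$ gives $\Delta_n(f^\pm)\le\theta\sqrt{nL}$, and $g=\theta\mathcal K_L$ gives $\Delta_n(f^-)\le\theta n^\tau$. Thus $\Delta_n(f^\pm)\le\theta/\theta^\pm$.

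For the other direction, let $w^\pm\equiv\pm(\mathcal K_L-1)/(L\theta^\pm)$. In both cases $|w^\pm|_2\le\sqrt n$ and $w^\pm\ge-n^\tau$. Hence, for every $u$ and every $g\in\mathcal G_n$,
$$\langle w^\pm,u\rangle=\langle w^\pm,(u+g)^\circ\rangle-\langle w^\pm,g\rangle\le\sqrt n|(u+g)^\circ|_2+n^\tau|g|_1.$$
Using $1-h/\ell\ge1-h/L$, we obtain
$$\Delta_n(\bar f^\pm)\ge\langle w^\pm,\bar f^\pm\rangle\ge\frac{2\theta}{L\theta^\pm}\sum_{h=1}^{L-1}\Big(1-\frac hL\Big)^3\ge\frac\theta{8\theta^\pm}.$$
Apply Theorem 2.3.a and 2.3.b. QED.

**Proof of Theorem 3.1.** Since $2\beta+1\ge2s$, we have $\varrho_n^{-1/\beta}\le n^{\tau/s}\le\ell$. Thus $L\le\ell/2\le\sqrt n$ and $L\to\infty$. The definition of $\varrho_n$ gives
$$\varrho_n^2\asymp L^{-2\beta}\asymp\max\{\sqrt L/n,\ Ln^{-2\tau}\}.\tag{A.9}$$

**Claim (a).** Consider any $f=1+u$ of degree at most $L$ with $\int u=0$ and $\sum_{h\ge1}\rho(h)^2=M_n^2\varrho_n^2$. Then $|u|_2=o(L^{-\beta})$ and $|u|_\infty\le\sqrt{2L}|u|_2\to0$. The Sobolev constraint holds, and since $\beta\ge\lambda$, Lemma A.1 gives $Q_f\in\mathcal M$. Hence $f\in\mathcal A(\beta,M_n\varrho_n)$.

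Suppose first that $\varrho_n^2\asymp Ln^{-2\tau}$. Take such an $f$ of the form $1-\theta(\mathcal K_L-1)$. Then $\theta=o(n^{-\tau})$, and Corollary 2.5 applies.

Otherwise $\varrho_n^2\asymp\sqrt L/n$, and we use Ingster's random sign argument. Let $u_\sigma\equiv2\theta\sum_{h=1}^L\sigma_h\cos h\omega$, with independent random signs $\sigma_h$ and $\theta=M_n\varrho_n/\sqrt L$. Then $n^2\theta^4L\to0$.

Under $Q_{1+u_\sigma}$, the sample has the law of the first $n$ coordinates of a Gaussian vector in $\mathbb R^{2n}$ with circulant covariance matrix. Its eigenvalues are $1+u_\sigma(\omega_k)$, where $\omega_k=\pi k/n$ for $0\le k<2n$. Let $\chi^2$ be the chi-squared divergence of the mixture of these vectors from $N(0,I_{2n})$. With $\sigma'$ an independent copy of $\sigma$,
$$1+\chi^2=E\prod_k\{1-u_\sigma(\omega_k)u_{\sigma'}(\omega_k)\}^{-1/2}.$$
We have $\sum_ku_\sigma(\omega_k)u_{\sigma'}(\omega_k)=4n\theta^2\sum_h\sigma_h\sigma_h'$ and $\sum_ku_\sigma(\omega_k)^2u_{\sigma'}(\omega_k)^2\le16n\theta^4L^3$. Using $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$,
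$$1+\chi^2\le e^{8n\theta^4L^3}\cosh^L(2n\theta^2)\le\exp\{10n^2\theta^4L\}\to1.$$
The iid $N(0,1)$ law lies in $\mathcal M_0$, so the claim follows.

**Claim (b).** Fix $\delta\in(0,1)$, and consider $P\in\mathcal M$ with $P(\mathcal S_n)\ge\delta$. Put $\mu\equiv\Pi_L(\bar f-g)$, with $g$ from Lemma 2.2, and $c\equiv N/\lfloor N/4\rfloor\le5$. On $\mathcal S_n$,
$$U_n=|\mu|_2^2+c\langle\mu,Z_{B_1}+Z_{B_2}\rangle+c^2\langle\Pi_LZ_{B_1},\Pi_LZ_{B_2}\rangle=|\mu|_2^2+O_p(|\mu|_2\varrho_n+\varrho_n^2),$$
uniformly over such $P$, by Lemma 2.2 and (A.9). Moreover $|\Pi_Lg|_2=O(\varrho_n)$, by (A.1) and (A.9).

Under $H_0$ we have $\mu=-\Pi_Lg$, so $U_n=O_p(\varrho_n^2)$ on $\mathcal S_n$. Laws with $P(\mathcal S_n)<\delta$ reject with probability below $\delta$. The size is therefore at most $\delta+o(1)$ for every $\delta$.

For $f\in\mathcal A(\beta,M_n\varrho_n)$, Lemma A.2 gives $Q_f(\mathcal S_n)\to1$ uniformly. Since $L\le\ell/2$,
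$$|\Pi_L\bar f|_2^2\ge\tfrac12\sum_{h=1}^L\rho(h)^2\ge\tfrac12(M_n^2\varrho_n^2-L^{-2\beta}).$$
Hence $|\mu|_2\ge M_n\varrho_n/2$. With probability tending to one, uniformly, $U_n\ge|\mu|_2^2/2>M_n\varrho_n^2$. QED.

**Proof of Theorem 4.1.**

**Step 1 (recursion).** Let $c_j\equiv2^{-j-1}$, $n_0\equiv1$ and $e^0\equiv\eta$. Given $e^{j-1}\in\mathcal E$ and an integer $n_j>n_{j-1}$, write $\ell_j\equiv\ell_{n_j}$ and define
$$Y^j\equiv\psi_{n_j}*e^{j-1}-e^{j-1},\qquad e^j\equiv e^{j-1}+Y^j+S^j.$$
Here $S^j$ is the process of Lemma 2.1 for $g_{n_j}$, independent of everything constructed earlier. The spectral density of $e^j$ is $1$, so $e^j\in\mathcal E$. We claim that $n_j$ can be chosen so that:

(i) $E\phi_{n_j}(\psi_{n_j}*e^{j-1})\ge p_0-c_j$;

(ii) $|g_{n_j}|_\infty\le c_j$, $\|S_t^j\|_r\le c_j$, $\alpha_m^{(S^j)}\le c_jm^{-a}$, and $S^j$ vanishes on $1,\dots,n_j$ with probability at least $1-c_j$;

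(iii) $\|Y_t^j\|_r\le c_j(2\ell_j)^{-\lambda}$, and $Y_t^j$ depends only on $\eta,S^1,\dots,S^{j-1}$ at times in $[t-2\ell_j,t]$;

(iv) the laws of the first $n_{j-1}$ coordinates of $e^j$ and $e^{j-1}$ are within $c_j$ in total variation.

By hypothesis, (i) holds for infinitely many $n_j$. We show that the others hold for all large $n_j$. For (ii), use (A.2) and Lemma 2.1.

For (iii), note that $e^{j-1}$ is a fixed finite moving average of $\eta,S^1,\dots,S^{j-1}$, and is finitely dependent. Split the sum defining $Y_t^j$ into a fixed number of sums of independent terms. The Marcinkiewicz–Zygmund inequality, Lemma A.1 and (A.2) then give $\|Y_t^j\|_r\le C|g_{n_j}|_2=o(\ell_j^{-\lambda})$.

For (iv), write $e^{j-1}=G+T$ and $e^j=G'+T'$, where $G,G'$ are moving averages of $\eta$ and $(T,T')$ is independent of $\eta$. On the fixed window $1,\dots,n_{j-1}$, the covariance matrix of $G'$ tends to that of $G$, which is nonsingular. Also $T'-T\to0$ in probability. Conditioning on $(T,T')$ and using dominated convergence gives (iv).

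**Step 2 (the limit).** Let $\epsilon\equiv\eta+\sum_{j\ge1}(Y^j+S^j)$, the $L_r$ limit of $e^j$. It is a white noise with $\|\epsilon_t\|_r\le\|\eta_t\|_r+1\le K$. It is stationary and ergodic, being a time-invariant function of an iid sequence.

Take the base $\upsilon_t\equiv(\eta_t,S_t^1,S_t^2,\dots)$. By (F3) and (ii), $\alpha_m\le m^{-a}$. By (iii), the NED coefficient at $m$ is at most $\sum_{j:\,2\ell_j>m}2c_j(2\ell_j)^{-\lambda}\le m^{-\lambda}$. So the law $P$ of $\epsilon$ lies in $\mathcal M_0$.

By (iv) and the lower semicontinuity of total variation under weak convergence, the laws of the first $n_j$ coordinates of $\epsilon$ and $e^j$ are within $\sum_{i>j}c_i=c_j$. With (i) and (ii), this gives $E_P\phi_{n_j}\ge p_0-3c_j$. QED.

**Remark A.1.** The limit process has an independent Gaussian component with spectral density $\prod_j(1-g_{n_j})\ge1/2$. Conditioning on the other component shows that a quadratic form with symmetric matrix $W$ has variance at least $\|W\|_F^2/2$. Hence HM's nondegeneracy Assumption 2.d also holds.

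**Proof of Corollary 4.2.** Let $\delta\equiv\nu/8$. Choose $r$ large and $a$ close to $r/(r-4)$, so that $\tau<1/2+\delta$ and $1/(1+a)>1/2-\delta$. Write $L=L_n$ and put
$$L'\equiv\min\{L,\ell\}\ge Ln^{-\delta},\qquad\theta\equiv n^{-1/2-\delta},\qquad g_n\equiv\theta\mathcal K_{L'}.$$
Then $n^\tau|g_n|_1\to0$. Let $\phi_n$ be the conditional probability, given the data, that $\hat{\mathcal T}_n^{(dw)}<\hat{\mathcal T}_n$. Then $E\hat p_n=1-E\phi_n$. By Theorem 4.1, it suffices to prove $E\phi_n(x)\to1$ for $x\equiv\psi_n*e$ and each fixed $m$-dependent $e\in\mathcal E$.

**Step 1 (centered sums).** Let $\varphi_t$ be either identically $1$ or the bootstrap multipliers. For a stationary $y$, let $V(y)\in\mathbb R^L$ have coordinates
$$V_h(y)\equiv n^{-1/2}\sum_{t=h+1}^n\varphi_t(y_ty_{t-h}-Ey_ty_{t-h}).$$
A fourth cumulant of $e$ vanishes when its indices span more than $3m$. Hence, for any finite array $W$,
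$$\operatorname{Var}\sum_{t,u}W_{tu}e_te_u\le C\|W\|_F^2.\tag{A.10}$$
For the same reason, given the multipliers, the $V_h(e)$ with $h>3m$ are uncorrelated, with variances $n^{-1}\sum_{t>h}\varphi_t^2$.

The variables $\{e_te_{t-h},e_te_{t-k}\}_t$ have a dependency graph whose degree is bounded uniformly in $h$ and $k$. Only connected quadruples contribute to a joint cumulant. So the conditional cumulant of $(V_h,V_h,V_k,V_k)$ is at most $Cn^{-2}\sum_t\varphi_t^4$ in absolute value. The conditional variance of $\sum_{3m<h\le L}V_h(e)^2$ is therefore $O_p(L+L^2/n)=O_p(L)$. The lags $h\le3m$ contribute $O_p(1)$, and $n^{-1}\sum_t\varphi_t^2=1+O_p(\sqrt{b_n/n})$. Thus $\|V(e)\|^2=L+O_p(Ln^{-\nu/2})$.

Write $x=e+c*e$. Lemma A.1 gives $\|c\|\le\theta\sqrt{L'}\le n^{-1/4}$, and hence $\sum_j|\psi_{n,j}|\le2$. We have
$$x_tx_{t-h}-e_te_{t-h}=(c*e)_te_{t-h}+\sum_j\psi_{n,j}e_{t-j}(c*e)_{t-h}.$$
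By (A.10) and Minkowski's inequality, $\|V_h(x)-V_h(e)\|_2\le Cn^{-1/4}$ uniformly in $h$. Since $\nu<1/2$,
$$\|V(x)-V(e)\|=O_p(\sqrt L\,n^{-1/4}),\qquad\|V(x)\|^2=L+O_p(Ln^{-\nu/2}).\tag{A.11}$$

**Step 2 (the two statistics).** The quantity $\hat\gamma_n(0)^2\hat{\mathcal T}_n^{(dw)}$ is the squared norm of the vector with coordinates
$$V_h(x)-\Big(n^{-1/2}\sum_{t>h}\varphi_t\Big)\{\hat\gamma_n(h)-\gamma(h)\}.$$
By independence, the subtracted term has second moment at most $Cb_n/n\le Cn^{-\nu}$. So (A.11) gives
$$\hat\gamma_n(0)^2\hat{\mathcal T}_n^{(dw)}=L+O_p(Ln^{-\nu/2}).$$

Now take $\varphi_t=1$. Then $\hat\gamma_n(0)^2\hat{\mathcal T}_n=\|V(x)+\mu\|^2$, where $\mu_h=-\sqrt n\,\theta(1-h/n)(1-h/L')_+$. We have $\|\mu\|^2\le L$ and $\|\mu\|^2\asymp L'n^{-2\delta}\ge Ln^{-3\delta}$. By (A.10), $\mu'V(e)=O_p(\|\mu\|)$. Together with (A.11), this yields
$$\hat\gamma_n(0)^2\hat{\mathcal T}_n=L+\|\mu\|^2+O_p(Ln^{-\nu/2}).$$
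Since $3\delta<\nu/2$, the term $\|\mu\|^2$ dominates both remainders. Hence $P(\hat{\mathcal T}_n^{(dw)}<\hat{\mathcal T}_n)\to1$. QED.
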